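# The Privacy Dimension of Generic Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $S$ agents takes $n$ linear measurements of a vector in $\mathbb R^L$ in Gaussian noise and sanitizes them locally. A fusion center must estimate $k$ public parameters. We ask how many directions can be stripped of all Fisher information while the Cramér–Rao lower bound (CRLB) for the public parameters stays finite. For almost every real system with $N=Sn\ge L$, this number lies between $\Gamma-3S^2$ and $\Gamma$, where
$$\Gamma=\max_{\lambda\in\Sigma_S}\ \min\Big\{L-\lambda k,\ \frac{\lambda(N-L)}{S-\lambda}\Big\}$$
and $\Sigma_S$ is the set of scalars that are sums of $S$ orthogonal projections. The lower bound uses linear compressions that are aligned across agents. The upper bound covers linear compression with Gaussian perturbation, and covers all local mechanisms when the measurement noise is independent across agents. Perfect utility corresponds to the term $\lambda=S$, and may hide nothing in systems where half of all directions can be hidden. For large i.i.d. Gaussian systems with fixed $S$, the ratio $\Gamma/L$ also approximates the best fraction of prior variance that can be preserved, provided the allowed CRLB inflation is a large constant and the signal-to-noise ratio is a much larger one.

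*Index Terms:* Inference privacy, Cramér–Rao lower bound, subspace alignment, sums of projections.

## I. Introduction

Sensors that report to a fusion center usually reveal more than the center needs. A trusted curator could release an estimate of the $k$ public parameters and conceal the other $L-k$ directions of the state. Without a curator, every message mixes public and private information, and the private parts must cancel at the center. The center sees those parts before it cancels them.

Wang, Song and Tay [1] formulated this problem for linear Gaussian models, measuring both utility and privacy by CRLBs. They studied when privacy can be arbitrarily strong with no loss of utility, a property they call ASUP. For the remaining cases they proposed an alternating optimization algorithm, without a bound on what an optimal mechanism could achieve.

In this paper, we determine how much privacy becomes available once a bounded loss of utility is allowed. We treat generic systems in which all agents have the same number of measurements. For example, with five agents, $n=6$, $L=20$ and $k=4$, perfect utility leaves no direction hidden. With a finite loss of utility, ten directions can be hidden, and eleven cannot.

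### A. Related Work

Fisher information is used as a privacy measure in [1]–[3]. Compression mechanisms for dynamical systems are designed in [4], and [5] removes prescribed directions from an observable subspace. To our knowledge, the largest number of directions that decentralized agents can hide has not been determined.

Our question is equivalent to minimizing the number of linear measurements downloaded to compute a linear function. It is therefore related to data fusion with minimal communication [6] and to the repair of storage codes [7]–[9]. In the repair literature the code is usually designed for the task, whereas our matrices are given. For $S\le3$, the agents and the task define at most four subspaces, and such configurations have a classical classification. Sun [10] connects the four subspace problem to distributed linear computation over finite fields. We treat every $S$.

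The closest methods come from interference alignment. Tangent space tests and algebraic geometry settle feasibility questions in [11], [12], and piecewise linear answers arise from the alignment chains of [13]. For given complex dimensions, feasibility of our alignment problem is decided by Schofield's recursion [14]. Reineke [15] made that recursion explicit for Kronecker quivers, and our use of it for star quivers is similar in spirit.

The set $\Sigma_S$ was determined by Kruglyak, Rabanovich and Samoilenko [16]; see also [17]. Our upper bound uses the reflections of Bernstein, Gelfand and Ponomarev [18]. The idea of doubling dimensions to pass from complex to real solutions is taken from Fehér and Matszangosz [19]. What we add is a closed form after optimizing over all allocations among the agents, a converse for every observation matrix, and bounds that persist at finite signal-to-noise ratio.

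### B. Our Contributions

We assume throughout that each agent has $n$ measurements and that $N=Sn\ge L$. The upper bounds apply to the mechanisms of [1] under any positive definite noise covariance. They apply to arbitrary local mechanisms when the noise is independent across agents.

1. For every observation matrix and almost every public task, at most $\Gamma$ directions can be hidden at finite utility loss (Theorem 1). This bound can be strictly smaller than a count of equations and unknowns suggests.
2. For almost every real system, linear compression hides at least $\Gamma-3S^2$ directions (Theorems 2 and 3). We give infinite families in which exactly $\Gamma$ is attained. The proof shows existence and does not give an efficient algorithm.
3. With an isotropic prior and the whole state private, we bound the optimal value of the tradeoff problem of [1] (Theorem 4). For large i.i.d. Gaussian systems with fixed $S$, we prove upper and lower bounds with dimension-free constants (Theorem 5). They meet at $\Gamma/L$ when the CRLB inflation $\rho$ and the signal-to-noise ratio $\tau$ satisfy $1\ll\rho\ll\tau$.

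Section II gives the model, and Section III reduces sanitization to a rank problem. Sections IV and V treat the cases without and with prior information. Section VI contains examples, and Section VII concludes.

*Notations:* $\mathrm{Null}(A)$ is the null space of $A$, and $\preceq$ is the positive semidefinite order. Distances between matrices are in the Frobenius norm $\|\cdot\|_F$. "Almost every" refers to Lebesgue measure, and $a_+=\max(a,0)$. Block diagonal matrices have one block per agent.

## II. Problem Formulation

There are $S\ge2$ agents, and agent $i$ observes
$$y_i=H_ix+e_i\in\mathbb R^n .$$
The stacked matrix $H\in\mathbb R^{N\times L}$ has rank $L$, and the stacked noise is $e\sim\mathcal N(0,R)$ with $R\succ0$. The public parameter is $Ux$, where $U\in\mathbb R^{k\times L}$ has rank $k$ and $1\le k<L$.

Agent $i$ sends one message $z_i$, computed from $y_i$ and its own independent randomness. The mechanism is public and may depend on $(H,U,R)$.

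**Definition 1.** A mechanism is *admissible* in either of the following cases.

(a) It is *affine*, as in [1]: $z_i=C_iy_i+\xi_i$ with $\xi_i\sim\mathcal N(0,\Theta_i)$. After deleting redundant outputs, its Fisher information is
$$\tilde J=H^\top C^\top(CRC^\top+\Theta)^{-1}CH,$$
where $C=\mathrm{diag}(C_i)$ and $\Theta=\mathrm{diag}(\Theta_i)$. An agent may be silent.

(b) The covariance $R=\mathrm{diag}(R_i)$ is block diagonal, and each $z_i$ is an arbitrary randomized function of $y_i$. Then
$$\tilde J=\sum_iH_i^\top K_iH_i,\qquad K_i=\mathrm{Cov}\big(\mathbb E[R_i^{-1}e_i\mid z_i]\big).$$
Here $K_i$ may depend on $x$. We evaluate it at any fixed $x$ if there is no prior, and average it over the prior otherwise.

Without prior information, the CRLB for $a^\top x$ is finite exactly when $a\perp\mathrm{Null}(\tilde J)$. We call $\mathrm{Null}(\tilde J)$ the *hidden subspace*. For an affine mechanism, moving $x$ along this subspace leaves the law of the messages unchanged.

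**Definition 2.** The *privacy dimension* is
$$g^\star=\max\{\dim\mathrm{Null}(\tilde J):\ \mathrm{Null}(\tilde J)\subseteq\mathrm{Null}(U)\},$$
where the maximum is over admissible mechanisms.

Let $Gx$ be a private parameter with $g$ components. If $g\le g^\star$, then for almost every $G$, every nonzero combination of these components can be given an infinite CRLB while that of $Ux$ stays finite. If $g>g^\star$, this is impossible for every $G$.

With prior information, we take $x\sim\mathcal N(0,\tau I)$ and regard the whole state as private. The CRLBs before and after sanitization are
$$P=(H^\top R^{-1}H+I/\tau)^{-1},\qquad \tilde P=(\tilde J+I/\tau)^{-1}.$$
For $\rho\ge1$, define
$$\varphi^\star(\rho,\tau)=\sup\Big\{\frac{\mathrm{Tr}\,\tilde P}{\tau L}:\ \mathrm{Tr}(U\tilde PU^\top)\le\rho\,\mathrm{Tr}(UPU^\top)\Big\},\tag{1}$$
again over admissible mechanisms. In the notation of [1], the constraint is $u\ge1-\rho$ and the objective is $(1+p)/(1+\epsilon^{\max})$. Thus (1) describes their utility-privacy tradeoff for $G_i=I$.

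## III. Decentralized Sanitization as a Rank Problem

For an integer $0\le g\le L$, let $\mathcal Z_g\subseteq\mathbb R^{k\times L}$ be the set of matrices
$$\sum_{i=1}^SA_iC_iH_i,\qquad A_i\in\mathbb R^{k\times v_i},\quad C_i\in\mathbb R^{v_i\times n},\tag{2}$$
over all allocations $0\le v_i\le n$ with $\sum_iv_i=L-g$. These are the tasks computable from $L-g$ locally formed linear measurements. The set is semialgebraic.

Let $\kappa$ be the condition number of $R$, or $1$ if $R$ is block diagonal.

**Lemma 1.**

(i) For every admissible mechanism there is a block diagonal $B\in\mathbb R^{N\times N}$ with
$$H^\top B^\top BH\preceq\tilde J\preceq\kappa H^\top B^\top BH.$$

(ii) For such a $B$, any $k\times L$ matrix whose rows lie in the span of at most $L-g$ rows of $BH$ belongs to $\mathcal Z_g$.

(iii) $g^\star\ge g$ if and only if $U\in\mathcal Z_g$.

*Proof.* (i) If $R$ is block diagonal, then $\tilde J=H^\top KH$ with $K\succeq0$ block diagonal, and we take $B=K^{1/2}$. Otherwise, let $r$ be the largest eigenvalue of $R$ and put $Q=rCC^\top+\Theta$. This matrix is block diagonal, and $Q/\kappa\preceq CRC^\top+\Theta\preceq Q$. Take $B=(C^\top Q^{-1}C)^{1/2}$.

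(ii) Since $N\ge L$, we may add rows until there are exactly $L-g$. Grouping them by agent gives (2).

(iii) By (i), $\mathrm{Null}(\tilde J)=\mathrm{Null}(BH)$. If this space has dimension at least $g$ and lies in $\mathrm{Null}(U)$, apply (ii) to a basis chosen from the rows of $BH$. Conversely, if $U$ has the form (2), let agent $i$ send $C_iy_i$. ∎

In particular, $g^\star$ does not depend on $R$. For comparison, we record what perfect utility allows.

**Proposition 1.** Fix $R$ and suppose there is no prior. For almost every $(H,U)$, the largest hidden dimension of an affine mechanism that leaves the CRLB for $Ux$ unchanged is $(L-Sk)_+$.

*Proof.* Let
$$A=[A_1,\dots,A_S]=U(H^\top R^{-1}H)^{-1}H^\top R^{-1}.\tag{3}$$
A finite CRLB for an affine mechanism is attained by a linear unbiased estimator $\sum_iD_iz_i$. By uniqueness in the Gauss–Markov theorem, perfect utility forces $D_iC_i=A_i$. So the hidden subspace lies in $\mathrm{Null}(\mathrm{diag}(A_i)H)$. Sending $A_iy_i$ gives perfect utility and hides this whole space.

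The matrix $\mathrm{diag}(A_i)H$ is rational in $(H,U)$ and has rank at most $\min(L,Sk)$. It suffices to attain this rank once. Choose a generic $A$, and set $H=[RA^\top,H']$ with $H'$ generic and $U=AH$. Then (3) holds. Since $ARA^\top\succ0$, the first $k$ columns of $\mathrm{diag}(A_i)H$ are independent. The generic columns raise the rank to $\min(L,S\min(k,n))=\min(L,Sk)$. ∎

*Remark.* When $Sk<L$, adding increasing noise along each $\mathrm{Null}(A_i)$ therefore gives ASUP for generic private parameters. If also $(S-1)n\ge L$, the diagonal blocks of the matrix $\Phi$ of [1] are generically nonsingular, because $\mathrm{Null}(\Phi)$ is the range of $H$. Condition (i) of [1, Theorem 1] then fails for every agent, so that condition is not necessary as stated. We do not use that theorem.

## IV. Maximum Privacy Without Prior Information

Put $\lambda_0=0$, and $\lambda_{j+1}=S/(S-\lambda_j)$ as long as $\lambda_j<S$. Define
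$$\Sigma_S=\{\lambda_j\}_j\ \cup\ \{S-\lambda_j\}_j\ \cup\ \{\lambda:\lambda(S-\lambda)\ge S\}.$$
Thus $\Sigma_2=\{0,1,2\}$ and $\Sigma_3=\{0,1,\frac32,2,3\}$. For $S\ge4$, the sequence $\lambda_j$ increases to $(S-\sqrt{S^2-4S})/2$, the left endpoint of the third set. By [16], $\lambda\in\Sigma_S$ exactly when $\lambda I$ is a sum of $S$ orthogonal projections on some nonzero Hilbert space.

The following properties are immediate from the definition:

- $\Sigma_S$ is compact and lies in $\{0,S\}\cup[1,S-1]$.
- $\Sigma_S$ is invariant under $\lambda\mapsto S-\lambda$.
- $\Sigma_S\setminus\{0\}$ is invariant under $\lambda\mapsto S/\lambda$.

Hence, if $\lambda\in\Sigma_S$ and $\lambda>1$, then $\lambda/(\lambda-1)=S/(S-S/\lambda)\in\Sigma_S$. Let
$$\Gamma=\max_{\lambda\in\Sigma_S}\ \min\Big\{L-\lambda k,\ \frac{\lambda(N-L)}{S-\lambda}\Big\},\tag{4}$$
where the second term is $+\infty$ at $\lambda=S$. We have $0\le\Gamma\le L-k$.

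We need three preliminary lemmas. Call a system of subspaces $\mathcal A_i\subseteq\mathbb R^k$, $\mathcal B_i\subseteq\mathbb R^g$, $i=1,\dots,S$, *spanning* if no nonzero bilinear form vanishes on every $\mathcal A_i\times\mathcal B_i$. Call it *ordered* if $\dim\mathcal A_i$ is nonincreasing and $\dim\mathcal B_i$ is nondecreasing in $i$.

**Lemma 2.** For every ordered spanning system with $k,g\ge1$, there is a nonzero $\lambda\in\Sigma_S$ such that
$$\sum_i\dim\mathcal A_i\ge\lambda k,\qquad\sum_i\dim\mathcal B_i\ge Sg/\lambda .$$

*Proof.* See Appendix A. ∎

**Lemma 3.** Let $t\ge1$ be an integer, and let $\mathcal F$ be a linear space of $g\times k$ matrices with $\dim\mathcal F<t^2$. There are subspaces $\mathcal P\subseteq\mathbb R^k$ and $\mathcal Q\subseteq\mathbb R^g$, each of dimension at most $t$, such that no nonzero $M\in\mathcal F$ satisfies both $M\mathcal P=0$ and $M^\top\mathcal Q=0$.

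*Proof.* See Appendix B. ∎

**Lemma 4.** Let $v,b,w,g$ be positive even integers. Suppose that some $\mu\in\Sigma_S$ satisfies
$$Sv\le\mu w,\qquad\mu(g-b)\le g.\tag{5}$$
Then for all real $(w+g)\times(v+b)$ matrices $F_1,\dots,F_S$, there are real subspaces $\mathcal V_i$ of dimension $v$ and $\mathcal W$ of dimension $w$ with $F_i\mathcal V_i\subseteq\mathcal W$ for every $i$.

*Proof.* See Appendix C. ∎

### A. An upper bound for every observation matrix

**Theorem 1.** Let $g$ and $t$ be integers with $0\le t<k$ and $\Gamma+St<g\le L$. For every $H$,
$$\dim\mathcal Z_g\le kL-\max(1,t^2).$$
In particular, $g^\star\le\Gamma$ for every $H$ and almost every $U$.

*Proof.* Fix an allocation, and relabel the agents so that $v_1\ge\dots\ge v_S$. The dimension of the image of the polynomial map $f(A,C)=\sum_iA_iC_iH_i$ is the maximal rank of its differential. This rank is attained on a dense set, so we may work at a point where every $C_i$ has full row rank.

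The matrices $C_iH_i$ have $L-g$ rows in total. Hence there is $X\in\mathbb R^{L\times g}$ of rank $g$ with $C_iH_iX=0$ for all $i$. Let $\mathcal A_i$ be the column space of $A_i$, and let $\mathcal B_i$ be the row space of $H_iX$. Then
$$\dim\mathcal A_i\le v_i,\qquad\dim\mathcal B_i\le n-v_i .$$
The bilinear forms vanishing on every $\mathcal A_i\times\mathcal B_i$ make up the space
$$\mathcal F=\{M\in\mathbb R^{g\times k}:H_iXMA_i=0\text{ for all }i\}.$$
We have $(df)X=\sum_iA_i\,(dC_i)H_iX$. For each $M\in\mathcal F$, the functional $Y\mapsto\mathrm{Tr}(YXM)$ therefore vanishes on the range of $df$. Distinct $M$ give distinct functionals, so $\mathrm{rank}\,df\le kL-\dim\mathcal F$.

Suppose that $\dim\mathcal F<\max(1,t^2)$. Take $\mathcal P,\mathcal Q$ from Lemma 3, or take both to be zero if $t=0$. The images of $\mathcal A_i$ and $\mathcal B_i$ in $\mathbb R^k/\mathcal P$ and $\mathbb R^g/\mathcal Q$ form a spanning system. These quotients have dimensions $k'\ge k-t\ge1$ and $g'\ge g-t\ge1$.

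Enlarge the images to dimensions $\min(v_i,k')$ and $\min(n-v_i,g')$. The system remains spanning and is now ordered. Lemma 2 gives a nonzero $\lambda\in\Sigma_S$ with
$$L-g\ge\lambda(k-t),\qquad\lambda(N-L+g)\ge S(g-t).$$
The first inequality gives $g\le L-\lambda k+St$. If $\lambda<S$, then $S-\lambda\ge1$, and the second gives
$$g\le\frac{\lambda(N-L)}{S-\lambda}+St .$$
Thus $g\le\Gamma+St$, a contradiction.

There are finitely many allocations, so the dimension bound follows. For the last statement, take $t=0$ and $g=\lfloor\Gamma\rfloor+1$, and apply Lemma 1(iii). ∎

### B. Sanitization by alignment

The agents now choose their compressions so that the nonpublic parts of all $Sv$ transmitted numbers lie in a common space of dimension $w$. The center cancels this space and learns nothing about the remaining nonpublic directions.

**Theorem 2.** Let $v,b,w,g$ be positive even integers with
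$$v+b\le n,\qquad w+g\le L-k,\qquad s:=Sv-(L-g)\ge0.$$
Suppose that some nonzero $\lambda\in\Sigma_S$ satisfies
$$g\le\lambda b,\qquad(\lambda-1)Sv\le\lambda w.\tag{6}$$
Then, for every $U$ and almost every $H$, a linear compression hides at least $g$ dimensions and leaves the CRLB for $Ux$ finite.

If $R=I$ and $H$ has i.i.d. $\mathcal N(0,1/L)$ entries, this mechanism admits an unbiased estimator of $Ux$ with the following property. The error variance of its $j$-th component, as a function of $H$, is distributed as $L\|U_j\|^2/\chi^2_{s+1}$, where $U_j$ is the $j$-th row of $U$.

*Proof.* Choose an orthogonal matrix $[O_1,O_2]$ such that $O_2$ has $w+g$ columns and $UO_2=0$. Then $O_1$ has $k_1=L-w-g$ columns. Let $F_i$ be the transpose of the first $v+b$ rows of $H_iO_2$.

We first find $\mathcal V_i$ and $\mathcal W$ as in Lemma 4. If $\lambda>1$, then (6) is (5) with $\mu=\lambda/(\lambda-1)$, and the lemma applies. If $\lambda=1$, then $g\le b$. Any $w$-dimensional $\mathcal W$ then works, because its preimage under $F_i$ has dimension at least $v+b-g\ge v$.

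Let the rows of $C_i\in\mathbb R^{v\times n}$ be an orthonormal basis of $\mathcal V_i$, padded with zeros. Agent $i$ sends $C_iy_i$. Every row of $CHO_2$ lies in $\mathcal W$, so the $g$-dimensional space $O_2\mathcal W^\perp$ is hidden.

Since $\mathrm{rank}(CHO_2)\le w$, there is a matrix $E$ with $Sv-w=k_1+s$ orthonormal rows such that $ECHO_2=0$. The center can form
$$ECy=Z\,O_1^\top x+ECe,\qquad Z=ECHO_1\in\mathbb R^{(k_1+s)\times k_1}.$$
We may choose $C$ and $E$ as semialgebraic, hence measurable, functions of $HO_2$ alone. The rows of $EC$ are orthonormal. So for each value of $HO_2$, the matrix $Z$ has full column rank for almost every $HO_1$. Least squares then gives an unbiased estimator of $Ux=UO_1O_1^\top x$, and Fubini's theorem proves the first claim.

In the Gaussian case, $HO_1$ is independent of $HO_2$, so $Z$ has i.i.d. $\mathcal N(0,1/L)$ entries. The error covariance is $UO_1(Z^\top Z)^{-1}O_1^\top U^\top$. The second claim is the standard law of a quadratic form in an inverse Wishart matrix [20, Section 3.2]. ∎

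### C. The privacy dimension

**Theorem 3.** For almost every $(H,U)$,
$$\Gamma-3S^2\le g^\star\le\Gamma .$$

*Proof.* The upper bound is Theorem 1. For the lower bound, let $\lambda$ attain the maximum in (4). If $\lambda=0$ there is nothing to prove. If $\lambda=S$, use Proposition 1.

Suppose that $1\le\lambda\le S-1$. For later use, we show that for every integer $s_0\ge0$ the hypotheses of Theorem 2 can be met with
$$s\ge s_0,\qquad g\ge\Gamma-(S-1)s_0-3S^2,\tag{7}$$
whenever the last expression is positive. The case $s_0=0$ proves the theorem.

Put $\Delta=(S-1)(s_0+3S)$, and choose in turn:

- $g$, the largest even integer at most $\Gamma-\Delta$;
- $v$, the smallest even integer at least $(L-g+s_0)/S$;
- $b$, the largest even integer at most $n-v$;
- $w$, the largest even integer at most $L-k-g$.

Then (7) holds, and $g,v>0$. Also $Sv<L-g+s_0+2S$, so $Sb>N-L+g-s_0-3S$. Since $g+\Delta$ is at most each of the two terms in (4),
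$$S(\lambda b-g)>\lambda(N-L)-(S-\lambda)g-\lambda(s_0+3S)\ge(S-\lambda)\Delta-\lambda(s_0+3S)\ge0,$$
and
$$\lambda w-(\lambda-1)Sv\ge L-g-\lambda k-\lambda-(\lambda-1)(s_0+2S)\ge\Delta-\lambda(s_0+2S+1)>0.$$
These inequalities give (6), and they show that $b,w>0$. ∎

To interpret (4), suppose that $N>L$. Its first term decreases in $\lambda$ and its second increases. If they cross at a point of $\Sigma_S$, then $\Gamma$ is the positive root of
$$(L-\Gamma)(N-L+\Gamma)=Sk\Gamma.\tag{8}$$
This is the value predicted by counting equations and unknowns in the alignment problem with equal allocations. If they cross in a gap of $\Sigma_S$, then $\Gamma$ is strictly smaller.

## V. Maximum Privacy With Prior Information

At finite $\tau$, a mechanism need not hide a direction exactly, since making its information small may be enough. We show that this does not move the threshold. The first step is a bound on the Gaussian measure near a set of large codimension.

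**Lemma 5.** Let $\mathcal Z\subseteq\mathbb R^D$ be the image of a polynomial map of degree at most two on $\mathbb R^{D'}$. Suppose that $\dim\mathcal Z\le D-d$, where $1\le d\le D$ is an integer. For $\zeta\sim\mathcal N(0,I_D)$ and $0<\eta<1$,
$$\mathbb P\big(\|\zeta\|\le2\sqrt D,\ \mathrm{dist}(\zeta,\mathcal Z)<\eta\sqrt D\big)\le c_0^{D+D'}\eta^d,$$
where $c_0$ is an absolute constant.

*Proof.* See Appendix D. ∎

### A. A bound for every system

**Theorem 4.** Let $1\le g\le L$ be an integer with $\mathrm{dist}(U,\mathcal Z_g)>0$. For every $\tau>0$ and every admissible mechanism,
$$\frac{\mathrm{Tr}\,\tilde P}{\tau L}\le\frac{g-1}{L}+\frac{\kappa\,\mathrm{Tr}(U\tilde PU^\top)}{\tau\,\mathrm{dist}(U,\mathcal Z_g)^2}.\tag{9}$$

*Proof.* Take $B$ from Lemma 1, and put $Y=\sqrt\tau BH$ and $Q=(I+Y^\top Y)^{-1}$. Then
$$\tilde P\preceq\tau Q\preceq\kappa\tilde P.\tag{10}$$
Draw a set $T$ of rows of $Y$ with probability proportional to $\det(Y_TY_T^\top)$, the empty set having weight one. Let $\Pi_T$ be the orthogonal projection onto $\mathrm{Null}(Y_T)$.

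We use the determinantal sampling identity $\mathbb E\,\Pi_T=Q$ of [21], whose proof is short. The weights sum to $\det(I+Y^\top Y)$. Appending a row $a^\top$ to $Y$ and expanding in principal minors gives
$$\det(I+Y^\top Y+aa^\top)=\sum_T\det(Y_TY_T^\top)\,(1+a^\top\Pi_Ta).$$
The left side equals $\det(I+Y^\top Y)(1+a^\top Qa)$, which proves the identity.

The sampled rows are almost surely linearly independent, so $\mathrm{Tr}\,\Pi_T=L-|T|$. Therefore
$$\mathrm{Tr}\,Q\le g-1+L\,\mathbb P(|T|\le L-g).$$
If $|T|\le L-g$, then $U(I-\Pi_T)\in\mathcal Z_g$ by Lemma 1(ii), and hence $\|U\Pi_T\|_F\ge\mathrm{dist}(U,\mathcal Z_g)$. Markov's inequality gives
$$\mathbb P(|T|\le L-g)\le\frac{\mathrm{Tr}(UQU^\top)}{\mathrm{dist}(U,\mathcal Z_g)^2}.$$
Combining these bounds with (10) proves (9). ∎

**Corollary 1.** Fix $R$. For almost every $(H,U)$ there is a finite $\rho_0$ such that, for every $\rho\ge\rho_0$,
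$$\lim_{\tau\to\infty}\varphi^\star(\rho,\tau)=g^\star/L .$$

*Proof.* An affine mechanism attaining $g^\star$ has $\mathrm{Tr}\,\tilde P\ge\tau g^\star$, and its CRLB inflation has a finite limit as $\tau\to\infty$. This gives the lower bound.

For a semialgebraic set $\mathcal Z$, the set $\overline{\mathcal Z}\setminus\mathcal Z$ has measure zero. So almost every $U$ has positive distance from $\mathcal Z_{g^\star+1}$. Apply (9), noting that $\mathrm{Tr}(UPU^\top)$ is bounded in $\tau$. ∎

### B. Large random systems

The next theorem shows that, for random systems, neither $\rho$ nor $\tau$ has to grow with the dimension.

**Theorem 5.** Fix $S$, and let $L\to\infty$ with $N/L\to\nu>1$ and $k/L\to\beta\in(0,1)$. Let $R=I$. Let $H$ and $U$ be independent, with i.i.d. $\mathcal N(0,1/L)$ and $\mathcal N(0,1)$ entries, respectively.

For every $\varepsilon>0$ there is $c=c(\varepsilon,S,\nu,\beta)$ such that, for each fixed $\rho\ge2$ and $\tau\ge2(\sqrt\nu-1)^{-2}$, with probability tending to one,
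$$\frac\Gamma L-\frac{3S(\nu-1)}{\rho}\ \le\ \varphi^\star(\rho,\tau)\ \le\ \frac\Gamma L+\varepsilon+\frac{c\rho}{\tau}.$$
The lower bound uses only linear compression. The upper bound holds for all local mechanisms.

*Proof.* Put $\sigma=(\sqrt\nu-1)^2/2$. With probability tending to one, $\|U\|_F^2\le4kL$ and $H^\top H\succeq\sigma I$ [22, Theorem II.13]. Since $\tau\ge1/\sigma$, we then have
$$\tfrac12(H^\top H)^{-1}\preceq P\preceq I/\sigma.\tag{11}$$

We first prove the upper bound. Let $\theta=\min(\varepsilon,\beta/2)/S$, $t=\lfloor\theta L\rfloor$ and $g=\lfloor\Gamma+St\rfloor+1$. For large $L$ we have $t<k$ and $g\le L$.

Condition on $H$. The set $\mathcal Z_g$ is a union of at most $(n+1)^S$ images of quadratic maps, each in at most $(k+n)L$ variables. By Theorem 1, each image has codimension at least $t^2$.

Apply Lemma 5 with $D=kL$ and $d=t^2$. Here $D+D'=O(L^2)$ and $d\ge\theta^2L^2/2$ for large $L$. So for a small constant $\eta=\eta(\varepsilon,S,\nu,\beta)$, the bound in the lemma is at most $e^{-L^2}$. A union bound shows that $\mathrm{dist}(U,\mathcal Z_g)^2\ge\eta^2kL$ with probability tending to one.

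By (11), every mechanism feasible in (1) has $\mathrm{Tr}(U\tilde PU^\top)\le4\rho kL/\sigma$. Theorem 4 now gives the upper bound with $c=4/(\sigma\eta^2)$.

We next prove the lower bound. Condition on $U$, and let $\lambda$ attain (4). The case $\lambda=0$ is trivial. If $\lambda=S$, the mechanism of Proposition 1 hides $\Gamma$ dimensions, and by (11) its inflation is at most $2$.

Otherwise, put $s_0=\lceil3(N-L)/\rho\rceil$. For large $L$,
$$\Gamma-(S-1)s_0-3S^2\ge\Gamma-3S(\nu-1)L/\rho .$$
If the left side is not positive, the claim is trivial. If it is positive, use the mechanism of Theorem 2 with the parameters in (7). It has $\mathrm{Tr}\,\tilde P\ge\tau g$, so only feasibility remains to be checked.

We have $\mathbb E\,|m/\chi^2_{m+1}-1|\to0$ as $m\to\infty$. Theorem 2, and the same Wishart law applied to $H$, give
$$\mathrm{Tr}(U\tilde PU^\top)\le(1+o_{\mathbb P}(1))\frac{L\|U\|_F^2}{s},$$
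$$\mathrm{Tr}\big(U(H^\top H)^{-1}U^\top\big)=(1+o_{\mathbb P}(1))\frac{L\|U\|_F^2}{N-L}.$$
By (11), the inflation is at most $(2+o_{\mathbb P}(1))(N-L)/s_0$. This is below $\rho$ with probability tending to one. ∎

## VI. Numerical Examples

The values below are exact consequences of the preceding results. Statements about $g^\star$ hold for almost every $(H,U)$.

**Example 1.** Let $S=5$ and $(n,k,L)=(6m,4m,20m)$ for an integer $m\ge1$. Both terms of (4) equal $10m$ at $\lambda=5/2\in\Sigma_5$. Theorem 2 applies with $(v,b,w,g)=(2m,4m,6m,10m)$, so $g^\star=L/2$.

| Mechanism | Hidden dimension |
|---|---|
| Best affine mechanism with perfect utility | $0$ |
| One agent silent, Proposition 1 for the other four | $4m$ |
| Best admissible mechanism with finite utility loss | $10m$ |
| Trusted curator | $16m$ |

**Example 2.** Theorems 1 and 2 can agree even when the error term $3S^2$ exceeds $L$. Let $n=k=4$, $S=2m$ and $L=6m$ with $m\ge2$. Taking $\lambda=m$ and $(v,b,w,g)=(2,2,4m-4,2m)$ gives $g^\star=\Gamma=L/3$. Perfect utility again hides nothing.

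**Example 3.** Let $S=5$, $n=L/2$ and $\beta=k/L$. Evaluating (4) gives the following curve.

| Range of $\beta$ | $\Gamma/L$ | Optimal $\lambda$ |
|---|---|---|
| $[5/8,\,1)$ | $1-\beta$ | $1$ |
| $[1/2,\,5/8]$ | $3/8$ | $1$ |
| $[2/5,\,1/2]$ | $1-5\beta/4$ | $5/4$ |
| $[3/8,\,2/5]$ | $1/2$ | $5/4$ |
| $[15/44,\,3/8]$ | $1-4\beta/3$ | $4/3$ |
| $[1/3,\,15/44]$ | $6/11$ | $4/3$ |

The steps continue indefinitely and accumulate at $\beta=(\sqrt5-1)/4$. Below this point, $\gamma=\Gamma/L$ follows the smooth curve $(1-\gamma)(\frac32+\gamma)=5\beta\gamma$ from (8). On each flat step, additional public parameters cost no privacy to leading order. With perfect utility, the hidden fraction is only $(1-5\beta)_+$.

## VII. Conclusion

For generic systems with equally sized agents, we determined the number of directions that can be hidden at finite utility loss, up to an additive error of $3S^2$. For a fixed number of agents this gives the exact limiting fraction. The same fraction governs the CRLB tradeoff of large i.i.d. Gaussian systems when $1\ll\rho\ll\tau$.

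Our alignment proof is topological, and we do not know how to find the optimal compressions efficiently in general. The exact tradeoff at moderate $\rho$ also remains open. The upper bounds do not cover shared secret randomness, joint processing of repeated observations, or nonlinear mechanisms under noise that is correlated across agents.

## Appendix A: Proof of Lemma 2

Write $v_i=\dim\mathcal A_i$, $b_i=\dim\mathcal B_i$, $p=\sum_iv_i/k$ and $q=\sum_ib_i/g$.

Spanning requires $\sum_iv_ib_i\ge kg$. Chebyshev's sum inequality for oppositely ordered sequences then gives $pq\ge S$. By considering products of two linear functionals, we also see that the $\mathcal A_i$ span $\mathbb R^k$, so $p\ge1$, and that
$$q<S\ \Longrightarrow\ b_1<g\ \Longrightarrow\ \sum_{i\ge2}v_i\ge k.\tag{12}$$

We prove by induction on $j$, for all ordered spanning systems and all $j$ with $\lambda_j<S$, that
$$p<\lambda_{j+1}\ \Longrightarrow\ q\lambda_j\ge S.\tag{13}$$
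For $j=0$ the hypothesis is impossible. For $j=1$ it gives $\sum_{i\ge2}v_i\le\frac{S-1}{S}pk<k$, so $q=S$ by (12).

Let $j\ge2$, and suppose that $p<\lambda_{j+1}$ but $q<S/\lambda_j=S-\lambda_{j-1}$. The case $j-1$ gives $p\ge\lambda_j>1$. Also $S-q>\lambda_{j-1}\ge1$.

Spanning is an open condition. By (12) and the ordering, we may therefore perturb the system so that any $S-1$ of the $\mathcal A_i$ span $\mathbb R^k$. We may likewise assume that the spaces $\mathcal D_i=\mathcal B_i^\perp$ span $\mathbb R^g$.

We now apply a reflection in the sense of [18]. Define
$$\mathcal K=\Big\{(a_i)\in\bigoplus_i\mathcal A_i:\sum_ia_i=0\Big\},\qquad\mathcal M=\Big\{(d_i)\in\bigoplus_i\mathcal D_i:\sum_id_i=0\Big\}.$$
Their dimensions are $k'=(p-1)k>0$ and $g'=(S-q-1)g>0$. Let $\mathcal A_i'\subseteq\mathcal K$ and $\mathcal D_i'\subseteq\mathcal M$ be the kernels of the $i$-th coordinate maps. Let $\mathcal B_i'$ be the orthogonal complement of $\mathcal D_i'$ in $\mathcal M$. The coordinate map $\mathcal K\to\mathcal A_i$ is onto, so
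$$\dim\mathcal A_i'=k'-v_i,\qquad\dim\mathcal B_i'\le\min(g-b_i,g').$$

The new system is spanning. Indeed, a form vanishing on every $\mathcal A_i'\times\mathcal B_i'$ is a linear map $M':\mathcal K\to\mathcal M$ with $M'\mathcal A_i'\subseteq\mathcal D_i'$. It induces maps $M_i:\mathcal A_i\to\mathcal D_i$ with $M'((a_i)_i)=(M_ia_i)_i$. Thus $\sum_ia_i=0$ implies $\sum_iM_ia_i=0$, and the $M_i$ are restrictions of one linear map $M:\mathbb R^k\to\mathbb R^g$. This map satisfies $M\mathcal A_i\subseteq\mathcal B_i^\perp$ for all $i$. Hence $M=0$, and so $M'=0$.

Enlarge each $\mathcal B_i'$ to dimension $\min(g-b_i,g')$ and reverse the indices. We obtain an ordered spanning system with
$$p'=S-\frac{p}{p-1},\qquad q'\le\frac{S-q}{S-q-1}.$$
For $l\ge1$, the recursion gives
$$\frac{\lambda_{l+1}}{\lambda_{l+1}-1}=\frac S{\lambda_l}=S-\lambda_{l-1}.$$
Since $x/(x-1)$ decreases for $x>1$, it follows that $p'<\lambda_{j-1}$ and $q'\lambda_{j-2}<S$. The latter inequality is trivial when $j=2$. This contradicts the case $j-2$ and proves (13).

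It remains to choose a nonzero $\lambda\in\Sigma_S$ with $\lambda\le p$ and $q\lambda\ge S$.

- If $p\in\Sigma_S$, take $\lambda=p$.
- If $\lambda_j<p<\lambda_{j+1}$, take $\lambda=\lambda_j$ and use (13).
- Otherwise, $S\ge4$ and $S-\lambda_{j+1}<p<S-\lambda_j=S/\lambda_{j+1}$ for some $j$. Exchanging the two families and reversing the indices, (13) gives $q\ge\lambda_{j+2}$. Take $\lambda=S-\lambda_{j+1}=S/\lambda_{j+2}$. ∎

## Appendix B: Proof of Lemma 3

We use the maximal rank argument of Flanders [23]. Put $\mathcal F_0=\mathcal F$. For $j=1,\dots,t$, choose $a_j\in\mathbb R^k$ to maximize $d_j=\dim(\mathcal F_{j-1}a_j)$, and set
$$\mathcal F_j=\{M\in\mathcal F_{j-1}:Ma_j=0\}.$$
Since $\sum_jd_j\le\dim\mathcal F<t^2$, some $d_j$ is less than $t$. For this $j$, let $\mathcal P=\mathrm{span}(a_1,\dots,a_j)$ and $\mathcal Q=\mathcal F_{j-1}a_j$. Choose $M_1,\dots,M_{d_j}\in\mathcal F_{j-1}$ such that the vectors $M_la_j$ form a basis of $\mathcal Q$.

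Let $M\in\mathcal F$ satisfy $M\mathcal P=0$, so that $M\in\mathcal F_j$. Suppose that $Ma\notin\mathcal Q$ for some $a$. For small $\epsilon\ne0$, the vectors $M_l(a_j+\epsilon a)$ together with $M(a_j+\epsilon a)=\epsilon Ma$ are linearly independent. This contradicts the maximality of $d_j$. So the range of $M$ lies in $\mathcal Q$, and $M^\top\mathcal Q=0$ forces $M=0$. ∎

## Appendix C: Proof of Lemma 4

A *representation* of the star quiver with dimension vector $\alpha=(\alpha_0;\alpha_1,\dots,\alpha_S)$ is a tuple of linear maps $\mathbb C^{\alpha_i}\to\mathbb C^{\alpha_0}$. A *subrepresentation* is a tuple of subspaces in which the $i$-th subspace is mapped into the $0$-th. Write $\alpha'\hookrightarrow\alpha$ if every representation of dimension $\alpha$ has a subrepresentation of dimension $\alpha'$. Put
$$\langle\alpha,\delta\rangle=\alpha_0\delta_0+\sum_{i=1}^S\alpha_i(\delta_i-\delta_0).$$

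We use three published results.

**(F1)** [16] If $\mu\in\Sigma_S$ is rational, then $\mu I$ is a sum of $S$ orthogonal projections on $\mathbb C^d$ for some $d\ge1$.

**(F2)** [14, Theorems 3.3 and 5.4] The following are equivalent:

- $\alpha\hookrightarrow\alpha+\delta$;
- $\mathrm{Ext}^1(M,M')=0$ for some representations $M,M'$ of dimensions $\alpha,\delta$;
- $\langle\alpha',\delta\rangle\ge0$ for every $\alpha'\hookrightarrow\alpha$.

Taking direct sums in the second condition shows that $\alpha'\hookrightarrow\alpha$ implies $m\alpha'\hookrightarrow m\alpha$ for every positive integer $m$.

**(F3)** (Leray–Borel; see [24].) The rational cohomology ring of $\mathrm{Gr}_a(\mathbb C^m)$ is generated by the Chern classes of the tautological and quotient bundles. Its only relation is that their total classes multiply to one. The same presentation holds for $\mathrm{Gr}_{2a}(\mathbb R^{2m})$, with Pontryagin classes in place of Chern classes.

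*Step 1: complex solutions in half the dimensions.* Let $\alpha=\frac12(w;v,\dots,v)$ and $\delta=\frac12(g;b,\dots,b)$. Let $\mu'$ be the smallest element of $\Sigma_S$ that is at least $Sv/w$. Then $\mu'\le\mu$. Also $\mu'$ is rational, because every gap of $\Sigma_S$ has rational endpoints.

Take projections on $\mathbb C^d$ that sum to $\mu'I$, and form the direct sum of their $S$ cyclic relabelings. This gives projections of equal rank $\mu'd$ on $\mathbb C^{Sd}$ with the same sum. Take $w/2$ copies and put $m=Sd$. The ambient dimension is now $mw/2$, and each rank is at least $mv/2$. Shrinking the ranges gives projections $P_i$ of rank $mv/2$ with $\sum_iP_i\preceq\mu I$.

The inclusions of these ranges form a representation of dimension $m\alpha$. If $\alpha'\hookrightarrow\alpha$, it has a subrepresentation of dimension $m\alpha'$. Let $\Pi$ project orthogonally onto the $0$-th subspace of that subrepresentation. Then
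$$m\sum_{i\ge1}\alpha_i'\le\sum_i\mathrm{Tr}(P_i\Pi)\le\mu m\alpha_0'.$$
By (5),
$$2\langle\alpha',\delta\rangle=g\alpha_0'-(g-b)\sum_{i\ge1}\alpha_i'\ge0.$$
Thus $\alpha\hookrightarrow\alpha+\delta$ by (F2).

*Step 2: a nonzero Chern class.* Let
$$\mathcal X_{\mathbb C}=\mathrm{Gr}_{w/2}(\mathbb C^{(w+g)/2})\times\mathrm{Gr}_{v/2}(\mathbb C^{(v+b)/2})^S.$$
Write $\mathcal Q$ for the quotient bundle of the first factor and $\mathcal V_i$ for the tautological bundles of the others. Put $\mathcal E_{\mathbb C}=\bigoplus_i\mathrm{Hom}(\mathcal V_i,\mathcal Q)$.

Each representation of dimension $\alpha+\delta$ defines a holomorphic section of $\mathcal E_{\mathbb C}$. The zeros of this section are its subrepresentations of dimension $\alpha$. These sections span every fiber, so by Sard's theorem one of them is transverse to the zero section.

Its zero set is nonempty by Step 1. A nonempty compact complex submanifold of a projective manifold has a nonzero rational homology class, since a power of the Kähler form has positive integral over it. Hence the top Chern class of $\mathcal E_{\mathbb C}$ is nonzero in rational cohomology. This class is
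$$\prod_i\mathsf R\big(c(\mathcal V_i),c(\mathcal Q)\big),$$
where $\mathsf R$ expresses $\prod_{a\le v/2,\ l\le g/2}(y_l-x_a)$ in the elementary symmetric functions of the $x_a$ and of the $y_l$.

*Step 3: real solutions.* Define $\mathcal E_{\mathbb R}$ in the same way on
$$\mathcal X_{\mathbb R}=\mathrm{Gr}_w(\mathbb R^{w+g})\times\mathrm{Gr}_v(\mathbb R^{v+b})^S.$$
By (F3), the Künneth formula and Step 2, the corresponding polynomial in Pontryagin classes is nonzero:
$$\omega=\prod_i\mathsf R\big(p(\mathcal V_i),p(\mathcal Q)\big)\ne0 .$$

Pull back to a finite cover that orients $\mathcal Q$ and all the $\mathcal V_i$. Then pull back to a flag bundle on which they split into oriented plane bundles. Both pullbacks are injective on rational cohomology, the second by the splitting principle [25, Section III.11].

Regard the planes as complex line bundles, with first Chern classes $x_{ia}$ for $\mathcal V_i$ and $y_l$ for $\mathcal Q$. Then
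$$p(\mathcal V_i)=\prod_a(1+x_{ia}^2),\qquad p(\mathcal Q)=\prod_l(1+y_l^2).$$
A real linear map between complex lines is uniquely the sum of a linear map and an antilinear map. So the bundle of real linear maps between two of these planes has Euler class $(y_l-x_{ia})(y_l+x_{ia})$.

The pullback of $\mathcal E_{\mathbb R}$ therefore has Euler class $\prod_{i,a,l}(y_l^2-x_{ia}^2)$. This is the pullback of $\omega$, and it is nonzero. Hence every continuous section of $\mathcal E_{\mathbb R}$ has a zero. A zero of the section defined by $(F_1,\dots,F_S)$ is the required tuple of subspaces. ∎

## Appendix D: Proof of Lemma 5

We use a grid argument in the style of Vitushkin's entropy bounds [26], keeping track of the dependence on dimension.

Put $m=D-d$, and tile $\mathbb R^D$ by closed cubes of side $\eta$. Call the affine span of a face a *grid plane*, counting a cube as one of its own faces. The projection of $\mathcal Z$ onto any $m+1$ coordinates has measure zero. We may therefore translate the grid so that $\mathcal Z$ misses all grid planes of codimension greater than $m$.

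Consider the cubes that contain a point of $\mathcal Z$ of norm at most $3\sqrt D$. They lie in the ball of radius $4\sqrt D$. In each such cube, choose a face $F$ of minimal dimension that meets $\mathcal Z$. Then $\mathcal Z$ misses the relative boundary of $F$. So some connected component of $\mathcal Z\cap\mathrm{aff}(F)$ lies in the relative interior of $F$. The plane and this component determine $F$, and $F$ belongs to at most $2^D$ cubes.

The intersection of $\mathcal Z$ with a grid plane is a continuous image of a subset of $\mathbb R^{D'}$ defined by equations of degree at most two. By Milnor's bound [27], such a set has at most $3^{D'}$ connected components.

Fix a set of $j\le m$ coordinates. The grid planes that fix exactly these coordinates are indexed by the points $z$ of a translate of $\eta\mathbb Z^j$. The number of them that meet the ball is at most
$$\sum_ze^{16D-\|z\|^2}\le e^{16D}(1+\sqrt\pi/\eta)^j\le e^{16D}(3/\eta)^m.$$
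There are at most $2^D$ sets of coordinates. So the number of cubes under consideration is at most $4^D3^{D'}e^{16D}(3/\eta)^m$.

On the event in the lemma, $\zeta$ lies within $2\eta\sqrt D$ of the center of one of these cubes. The Gaussian density is at most $(2\pi)^{-D/2}$, and the unit ball has volume at most $(2\pi e/D)^{D/2}$. Each ball of radius $2\eta\sqrt D$ therefore has probability at most $(2\sqrt e\,\eta)^D$. Multiplying by the number of cubes proves the lemma. ∎
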